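\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\title{Every Connected Motif of Three or More Autobidders\\
Approximates All Dissipative Return Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autobidders with return-over-spend constraints can oscillate in second price auctions, and experiments have linked their behavior to the motif of the market: the graph recording which bidders share an item. We ask how much this graph determines. Fix any connected undirected graph on $n\ge3$ bidders and place one item on each edge, valued independently by its two endpoints. We prove that, as the value distributions vary, the Poincar\'e return maps of the dynamics approximate every orientation-preserving embedding of an $(n-1)$-cube that does not increase some smooth volume. Conversely, every return map of an $n$-bidder market with smooth utilities is such an embedding. Up to approximation, a path or a star therefore has the same return maps as the most general market of its size. Each of these graphs supports hyperbolic sets of Hausdorff dimension arbitrarily close to $n$ and, if $n\ge4$, strange attractors. The constructions use tailored distributions and a small range of multipliers, but no auxiliary bidders or reserve prices.
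\end{abstract}

\section{Introduction}

Many advertisers delegate bidding to software that maximizes value subject to a return-over-spend (ROS) constraint \citep{abm}. A simple autobidder raises its bids while the constraint is slack and lowers them while it is violated. \citet{source} modeled a market of such agents by a differential equation. They proved that bounded orbits converge for two bidders, and that larger markets can simulate linear systems and boolean circuits. \citet{chaos} later showed that the same dynamics can be chaotic.

These simulations choose the bidders and their interactions to suit the system being simulated. We study what remains possible when both the bidders and the pairs who compete are fixed in advance.

\paragraph{Motifs} \citet{source} build \emph{bidding repressilators} from graphs, with a bidder for each vertex and an item for each edge, and ask to what extent the graph determines the dynamics. In their experiments with Beta-distributed values, even cycles are bistable, odd cycles oscillate, and coupled cycles are quasi-periodic.

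There are good reasons to hope for theorems of this kind. In a competitive system, where each variable inhibits its neighbors, the graph can be decisive. On a path, bounded orbits converge \citep{smillie}. On a feedback ring, a Poincar\'e--Bendixson theorem excludes chaos \citep{mps}. Bidding repressilators are only approximately competitive. However, a tree on $n$ bidders has just $n-1$ items, each described by the distribution of a single ratio of values, so one might still expect its dynamics to be very restricted.

\paragraph{Our Results and Techniques} We compare markets through their return maps, which record where orbits come back to a cross-section. Since the ROS vector field has nonpositive divergence, these maps are \emph{dissipative}: they preserve orientation and do not increase a suitable volume. This is the property behind convergence for two bidders.

Our main result (Theorem~\ref{thm:main}) is that, up to approximation with any number of derivatives, return maps on a cube obey no other restriction. This holds on \emph{every} connected graph with $n\ge3$ vertices, with one item per edge and independent values. It has three consequences.
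\begin{itemize}
\item The return maps of any connected motif are dense in those of all smooth $n$-bidder markets, including markets with correlated values and items wanted by everyone.
\item Every such motif supports hyperbolic sets of dimension arbitrarily close to $n$, the dimension of the whole state space. For $n\ge4$ it also supports hyperbolic strange attractors (Corollary~\ref{cor:chaos}).
\item Approximate competitiveness is no safeguard. On a tree the theorem holds even when, on every edge, one bidder represses the other and the reverse effect is an arbitrarily small fraction of that repression (Proposition~\ref{prop:oneway}).
\end{itemize}

The proof uses one bidder, the \emph{hub}, as a clock. Nearly tied items let the hub's multiplier act on its neighbors through arbitrary functions of one variable. As the multiplier rises through a short interval, these functions steer the other $n-1$ bidders. We show that they can steer a whole cube of initial conditions along any dissipative map, although most bidders may be far from the hub. The hub must then fall through the same interval, which applies the same functions a second time. We arrange for it to fall slightly faster than it rose, and use this gap in speed to make the second passage nearly trivial.

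Our distributions depend on the map being approximated, and the orbits lie in a small box of multipliers. We prescribe which pairs share an item, but not the direction of repression. The results thus do not contradict the experiments with Beta distributions. They show that an explanation of those experiments must use more than the undirected graph.

\subsection{Other Related Work}

\paragraph{Autobidding Dynamics} The closest result is that of \citet{chaos}. Using auxiliary bidders and reserve prices, they approximate systems $\dot x_i=(Ax)_i+h_i(x_i)$, including Chua's circuit. We adapt their idea of encoding the derivative of a function as a density of items, as well as the price-setting gadget of \citet{source}. To our knowledge, no earlier work characterizes the return maps available to a given number of autobidders or to a given graph. For budget pacing, \citet{ak} prove convergence under quantitative conditions that compare a rival's effect on prices with its effect on allocations.

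\paragraph{Universality and Control} \citet{smale} embedded arbitrary dynamics in competitive systems with one extra dimension. The extra dimension is needed there, because compact limit sets of competitive systems lie on Lipschitz hypersurfaces \citep{hirsch}. \citet{afp} prove a universality result for learning in games. Measuring a class of systems by the maps of a ball that it approximates follows \citet{turaev}, who also builds general maps by interleaving volume-preserving maps with special nonconservative ones. Our control argument uses the Lie saturation method of \citet{jk}. Related uses of brackets and fast conjugations to control diffeomorphisms appear in \citet{as} and \citet{bp}, and generating volume-preserving maps from shears goes back to \citet{andersen}.

\section{Setting: ROS Systems on a Motif}

We use the model of \citet{source}, with ROS targets normalized to one. Bidder $i$ has a bounded random value $v_{ik}\ge0$ for item $k$ and bids $m_iv_{ik}$ in a second price auction. With $\pi_{ik}=\max_{j\ne i}m_jv_{jk}$, the multipliers evolve by
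\begin{equation}\label{eq:ros}
\dot m_i=U_i(m):=\sum_k\mathbb E\big[(v_{ik}-\pi_{ik})\,\mathbf 1\{m_iv_{ik}>\pi_{ik}\}\big].
\end{equation}
A market is \emph{smooth} if ties at positive bids have probability zero and $U$ is $C^\infty$ on $(0,\infty)^n$. Bidding one's value gives nonnegative utility, and raising $m_i$ beyond $1$ only adds items that cost more than their value. Hence, as in \citet[Lemmas 4.1 and 4.2]{source},
\begin{equation}\label{eq:div}
[1,\infty)^n\text{ is positively invariant, and }\dv U\le0\text{ on it.}
\end{equation}

\begin{definition}
Let $G$ be a simple undirected graph on the bidders. A \emph{$G$-market} has one item for each edge of $G$. The values of the two endpoints have $C^\infty$ densities with compact support in $(0,\infty)$, and everyone else values the item at zero. All values are independent.
\end{definition}

Every $G$-market is smooth, as one sees by taking the bids as integration variables in \eqref{eq:ros}.

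\section{Basics of return maps}

Throughout, $d=n-1$, smooth means $C^\infty$, and embeddings are smooth. Unless stated otherwise, convergence of maps and vector fields means uniform convergence of all derivatives on compact sets. For partially defined maps, we also require that each compact subset of the domain of the limit eventually lies in the domains of the approximating maps.

Fix closed cubes $Q,B\subset\R^d$ with $Q\subset\inte B$. A \emph{cross-section} is an embedding $\sigma:B\to(1,\infty)^n$ transverse to $U$. Suppose that, for every $q\in Q$, the orbit of $\sigma(q)$ first returns to $\sigma(B)$ at a point $\sigma(P(q))$ with $P(q)\in\inte B$, after a time $t(q)$ that is smooth in $q$. Then $P:Q\to\inte B$ is a \emph{return map} of the market.

\begin{definition}
An embedding $\Phi:Q\to\inte B$ is \emph{dissipative} if there is a smooth function $\omega>0$ on $B$ such that
$0<\omega(\Phi(q))\det D\Phi(q)\le\omega(q)$ for all $q\in Q$.
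\end{definition}

\begin{lemma}\label{lem:necessary}
Every return map of a smooth market is dissipative.
\end{lemma}
\begin{proof}
The flux $\omega=\det(U\circ\sigma,\partial_1\sigma,\dots,\partial_d\sigma)$ never vanishes, so after a change of sign it is positive. Liouville's formula gives
\begin{equation}\label{eq:liouville}
\omega(P(q))\det DP(q)=\omega(q)\exp\int_0^{t(q)}\dv U\,dt,
\end{equation}
with the integral taken along the orbit. Now apply \eqref{eq:div}. A first return map is injective by uniqueness of solutions, so $P$ is an embedding.
\end{proof}

A compact invariant set of a map is \emph{hyperbolic} if the tangent space over it splits into uniformly contracted and uniformly expanded invariant parts. For a flow one adds the flow direction. Every map that is sufficiently $C^1$-close has a nearby hyperbolic set with conjugate dynamics, and hyperbolic attractors persist as attractors \citep[Chapter 18]{kh}. We call a hyperbolic attractor \emph{strange} if it has positive topological entropy.

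\section{Qualitative behavior of motifs}\label{sec:results}

Our main theorem is a converse to Lemma~\ref{lem:necessary} that holds on each motif separately.

\begin{theorem}\label{thm:main}
Let $G$ be a connected graph on $n\ge3$ vertices. For every dissipative embedding $\Phi:Q\to\inte B$, integer $r\ge1$ and $\eta>0$, some $G$-market has a return map $P$ with
$\|P-\Phi\|_{C^r(Q)}<\eta$.
Consequently, the return maps of $G$-markets, the return maps of all smooth $n$-bidder markets, and the dissipative embeddings have the same closure.
\end{theorem}

Behavior that survives small perturbations therefore occurs exactly, and for all time. Appendix~\ref{app:chaos} proves the following two instances.

\begin{corollary}\label{cor:chaos}
Let $G$ be a connected graph on $n\ge3$ vertices.
\begin{enumerate}
\item For every $\eta>0$, the flow of some $G$-market has a hyperbolic set in $(1,\infty)^n$ of positive topological entropy and Hausdorff dimension greater than $n-\eta$.
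\item If $n\ge4$, the flow of some $G$-market has a hyperbolic strange attractor in $(1,\infty)^n$.
\end{enumerate}
\end{corollary}

\paragraph{Both hypotheses are needed} If $n=2$, then \eqref{eq:div} and the divergence theorem force $\dv U=0$ inside and on any periodic orbit. By \eqref{eq:liouville}, a return map has derivative $1$ at each fixed point, so it cannot approximate a contraction with an interior fixed point.

If $G$ is disconnected, the field is a product $U=(U',U'')$. Along an orbit in a hyperbolic set, the only bounded solutions of the variational equation are multiples of $U$. Since $(U',0)$ is such a solution, one factor is at an equilibrium. That equilibrium is nondegenerate, because a kernel vector would give another bounded solution. There are only countably many nondegenerate equilibria, so the hyperbolic set has dimension at most $n-1$.

\paragraph{Almost one-way repression} In a bidding repressilator, one endpoint of each edge represses the other, and the effect in the reverse direction is comparatively small. On a spanning tree, our markets have this feature to any desired degree.

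\begin{proposition}\label{prop:oneway}
In Theorem~\ref{thm:main}, fix a spanning tree of $G$, rooted at a vertex of degree at least two in the tree. The market can be chosen so that, on a box containing all the orbit segments that define $P$, every child $j$ and its parent $i$ satisfy
\[
\frac{\partial U_i}{\partial m_j}<0
\qquad\text{and}\qquad
\Big|\frac{\partial U_j}{\partial m_i}\Big|\le\eta\,\Big|\frac{\partial U_i}{\partial m_j}\Big|.
\]
\end{proposition}

On a path, if both derivatives were negative on every edge, bounded orbits would converge by \citet{smillie}. It is therefore the sign of the reverse effect that matters, however small its relative size.

The proof of Theorem~\ref{thm:main} has two parts. Section~\ref{sec:hub} approximates a class of differential equations by $G$-markets, and Section~\ref{sec:maps} approximates dissipative maps by return maps of these equations.

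\section{Simulating Hub Systems}\label{sec:hub}

Write $j\sim i$ for adjacency in $G$. When the multipliers move on very different scales, each edge can carry an arbitrary function in one direction and a linear repression in the other.

\begin{lemma}\label{lem:market}
Let $G$ be a connected graph on $\{1,\dots,n\}$, $n\ge2$, and let
\[
X_i(z)=-a_iz_i+\sum_{j\sim i}f_{ij}(z_j),\qquad a_i\ge0.
\]
Here $f_{ij}$ is any smooth function if $j<i$, and $f_{ij}(s)=-a_{ij}s$ with $a_{ij}\ge0$ if $j>i$. Given a cube $Z\subset\R^n$, $r\ge1$ and $\eta>0$, there is $m^*\in(1,2)^n$ with the following property. For all small $\eps>0$, the vector field of some $G$-market, written in the coordinates
\begin{equation}\label{eq:zoom}
m_i=m_i^*(1+\eps_iz_i),\qquad \eps_i=\eps^{n+i},
\end{equation}
is within $\eta$ of $X$ in $C^r(Z)$.
\end{lemma}

The gadgets are in Appendix~\ref{app:market}. We apply the lemma to the following systems.

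Let $n\ge3$. Choose a spanning tree $T$ of $G$ and root it at a vertex of degree at least two in $T$, the hub. Number the vertices so that the hub is $1$ and parents precede children, and let $N$ be the set of children of the hub. Write $x=z_1$ and $w=(z_2,\dots,z_n)\in\R^d$, and put
\[
p(w)=-\sum_{j\in N}w_j,\qquad E=\{w:w_j=0\text{ for all }j\notin N\}.
\]
Let $M$ be the symmetric matrix indexed by $2,\dots,n$ with $M_{jj}=3nj$, with $M_{jk}=1$ if $jk$ is an edge of $T$, and with zeros elsewhere. A \emph{hub system} is an equation
\begin{equation}\label{eq:hub}
\dot x=p(w),\qquad \dot w=Aw+f(x),\qquad A=-aM,
\end{equation}
where $a>0$ and $f:\R\to E$ is smooth. Lemma~\ref{lem:market} applies to it, with $f_{ij}=0$ on edges outside $T$. Its divergence is the constant $-\tau$, where $\tau=a\tr M>0$.

Fix $b_0\in E$ with $p(b_0)=1$ and let $Y=\ker p$. Decompose $w=p\,b_0+y$ with $y\in Y$. Define a functional $\gamma$ on $Y$ and a linear map $C:Y\to Y$ by
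\[
Ay=\gamma(y)b_0+Cy.
\]
The next lemma, proved in Appendix~\ref{app:tree}, says that the hub can influence and sense every direction. It contains all that we need to know about the tree.

\begin{lemma}\label{lem:tree}
For every $a>0$:
\begin{enumerate}
\item[(i)] the functionals $p$ and $p\circ M$ are linearly independent on $E$;
\item[(ii)] the only $C$-invariant subspace of $Y$ containing $E\cap Y$ is $Y$;
\item[(iii)] the functionals $y_k=\gamma(C^{k-1}y)$, $1\le k\le d-1$, are coordinates on $Y$.
\end{enumerate}
\end{lemma}

\section{Simulating Dissipative Maps}\label{sec:maps}

\subsection{Crossing a thin strip}

Where $p\ne0$, we can use $x$ as time in \eqref{eq:hub}. Fix $a>0$ and $\rho>0$, and consider the slowly rising states and the quickly falling states:
\[
\Omega_+=\{w:0<p<2\sqrt\rho\},\qquad \Omega_-=\{w:p<-2\sqrt\rho\},\qquad \Omega=\Omega_+\cup\Omega_-.
\]
Put $y_0=p^2/2-\rho$. Then $(y_0,\dots,y_{d-1})$ is a single coordinate system on $\Omega$, in which $\Omega_+=\{|y_0|<\rho\}$ and $\Omega_-=\{y_0>\rho\}$. Divergences and Jacobians on $\Omega$ refer to these coordinates, and $\partial_k=\partial/\partial y_k$. Note that $u=1/p$ is a function of $y_0$.

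Write $f=f_0b_0+f_1$ with $f_1\in E\cap Y$, and regard vectors of $Y$ as constant vector fields. Dividing \eqref{eq:hub} by $p$ gives
\begin{equation}\label{eq:control}
\frac{dw}{dx}=F+f_0(x)\,\partial_0+u\,f_1(x).
\end{equation}
The drift $F=Aw/p$ has the form
\begin{equation}\label{eq:drift}
F=\sum_{k=0}^{d-2}u_k\,y_{k+1}\partial_k+u\sum_{k=1}^{d-1}\lambda_k\,y_k\partial_{d-1}+\sum_{k=0}^{d-1}\beta_k(y_0)\,\partial_k,
\end{equation}
where $u_0=1$, $u_k=u$ for $k\ge1$, the $\lambda_k$ are constants, and the last sum is the vector $Ab_0$. Coordinate volume is a constant multiple of $|p|\,dw$, so $\dv F=-\tau u$.

A \emph{control of length $\ell$} is a smooth $f:[0,\ell]\to E$ that vanishes near both endpoints. Its \emph{passage map} sends $w(0)$ to $w(\ell)$, for those solutions of \eqref{eq:control} that stay in $\Omega$. A map from an open subset of $\Omega$ to $\Omega$ has \emph{cost at most $\ell$} if it is a limit of passage maps whose lengths have upper limit at most $\ell$.

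\begin{lemma}\label{lem:free}
Let $X$ be a smooth divergence-free field on $\Omega_+$, extended by zero on $\Omega_-$. Every time-$t$ map of $X$ has cost zero.
\end{lemma}

For embeddings $\Psi,\Psi':Q\to\Omega_+$, write $\Psi\leadsto\Psi'$ if there are passage maps $S_k$, with lengths tending to zero, such that
\[
S_k\circ\Psi\to\Psi'\quad\text{on }Q,\qquad S_k\to\mathrm{id}\quad\text{on }\Omega_-.
\]
Volume decays at a constant rate in real time, so an orbit loses more volume the more slowly it crosses the strip. By using Lemma~\ref{lem:free} to give different orbits different speeds, we can prescribe this loss.

\begin{lemma}\label{lem:move}
If $0<\det D\Psi'<\det D\Psi$ on $Q$, then $\Psi\leadsto\Psi'$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:control}.

\subsection{Closing the loop}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:oneway}]
Let $\omega$ witness that $\Phi$ is dissipative. Replacing the last coordinate by an antiderivative of $\omega$ in that coordinate gives an embedding $\Theta:B\to\R^d$ with $\det D\Theta=\omega$. After replacing $\Phi$ by the nearby map $\Theta^{-1}\circ((1-\delta)\Theta\circ\Phi)$ for a small $\delta>0$, we may assume that
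\begin{equation}\label{eq:strict}
0<\det D(\Theta\circ\Phi)\le\kappa\det D\Theta\quad\text{on }Q,\qquad\text{for some }\kappa<1.
\end{equation}

\emph{A loop with a gap in speed.} Let $\phi$ be smooth, odd and nondecreasing, with $\phi=0$ on $[-1,1]$ and $\phi=1$ on $[2,\infty)$. By Lemma~\ref{lem:tree}(i), there are $b_\pm\in E$ with $p(b_\pm)=1$ and $-p(Mb_\pm)=\pm1$. Consider \eqref{eq:hub} with $f(x)=-\phi(x)b_\pm$ for $\pm x\ge0$, and follow the orbit starting at $x=0$, $w=b_0$.

For $a=0$ we have $\ddot x=-\phi(x)$. The orbit makes an excursion into $x>0$, crosses $x=0$ with $p=-1$, makes an excursion into $x<0$, and returns with $p=1$. On the respective excursions $w-p\,b_\pm$ is constant and $\int p\,dt=0$. For general $a$,
\[
\frac{d}{dt}\Big(\frac{p^2}{2}+\int_0^x\phi\Big)=-a\,p(w)\,p(Mw).
\]
Thus, for small $a$, the two excursions change $p^2/2$ by $\pm a\int p^2\,dt+O(a^2)$, respectively. The speed at the downward crossing therefore exceeds the speed at both upward crossings, and we can choose $\rho$ so that the former lies in $\Omega_-$ and the latter two lie in $\Omega_+$.

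Let $R$ be the resulting local diffeomorphism, defined near $b_0$, from one upward crossing to the next. The flux through $x=0$ is constant in the coordinates $(y_0,\dots,y_{d-1})$. So \eqref{eq:liouville} gives $\det DR=\exp(-a\,t\tr M)$, where the return time $t$ stays bounded as $a\to0$. Fix $a$ so small that $\det DR>\kappa$ near $b_0$, and then fix $\rho$ as above.

\emph{Inserting the control.} For small $\delta'>0$, the embedding $\iota=R(b_0)+\delta'\Theta$, written in the coordinates of $\Omega_+$, maps $B$ into the range of $R$. Set
\[
\Psi=\iota|_Q,\qquad \Psi'=R^{-1}\circ\iota\circ\Phi .
\]
By \eqref{eq:strict} and Lemma~\ref{lem:move}, $\Psi\leadsto\Psi'$. Take the corresponding controls, with lengths $\ell_k\to0$ and passage maps $S_k$, and add the $k$-th one to $f$ on $[0,\ell_k]$. The result is again a hub system.

Its orbit from $(0,\iota(q))$ reaches $x=\ell_k$ at $S_k(\Psi(q))$ and makes the right excursion. It comes back to $x=\ell_k$ in $\Omega_-$, crosses the strip downward by $S_k^{-1}$, and makes the left excursion. As $k\to\infty$, we have $S_k\circ\Psi\to\Psi'$, we have $S_k^{-1}\to\mathrm{id}$ on $\Omega_-$, and the right excursion from $x=\ell_k$ converges to the one from $x=0$. The whole trip therefore converges to $R\circ\Psi'=\iota\circ\Phi$. Its only intermediate visit to $x=0$ is transverse and has $p<0$, so the trip is a first return to the section $q\mapsto(0,\iota(q))$. Fix $k$ so that this return map is within $\eta/2$ of $\Phi$ in $C^r$.

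\emph{Passing to a market.} Apply Lemma~\ref{lem:market} on a cube whose interior contains the section and all these orbit segments. All crossings of $x=0$ are transverse, so the first return map depends continuously on the vector field in the $C^r$ topology. This gives the required $G$-market. The statement about closures follows from Lemma~\ref{lem:necessary}.

Finally, let $j$ be a child of $i$ and let $X$ be the hub system. Then $\partial X_i/\partial z_j\in\{-1,-a\}$, and $\partial X_j/\partial z_i$ is bounded on the cube. Passing from $z$ to $m$ by \eqref{eq:zoom} preserves signs. It multiplies the ratio of the second of these derivatives to the first by $(m_j^*\eps_j/m_i^*\eps_i)^2=O(\eps^2)$. Taking the approximation accurate and $\eps$ small proves Proposition~\ref{prop:oneway}.
\end{proof}

\appendix

\section{Missing Proofs from Section \ref{sec:results}}\label{app:chaos}

\begin{proof}[Proof of Corollary~\ref{cor:chaos}]
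(1) Let $k\ge2$ and $K=10k$. Choose a smooth $\psi$ with $\psi(s)=K(s-j)$ whenever $|s-j|\le1/3$ and $j\in\{1,\dots,k\}$. The diffeomorphism
\[
\Phi(q)=\big(q_2,\dots,q_d,\,(-1)^{d-1}q_1+\psi(q_d)\big)
\]
has Jacobian $1$, so it is dissipative on $Q=[0,k+1]^d$ for a large enough $B$. For each sequence $(j_t)\in\{1,\dots,k\}^{\mathbb Z}$, the right side of
\[
s_t=j_t+\big(s_{t+1}-(-1)^{d-1}s_{t+1-d}\big)/K
\]
is a contraction of $\prod_t[j_t-\frac14,j_t+\frac14]$ into itself. Its fixed point gives an orbit of $\Phi$. These orbits form a compact set $\Lambda\subset\inte Q$ on which $\Phi$ is conjugate to the full shift on $k$ symbols.

Near $\Lambda$, the derivative of $\Phi$ is a constant matrix $L$ with characteristic polynomial $\mu^d-K\mu^{d-1}-(-1)^{d-1}$. This has no root of modulus one, so $\Lambda$ is hyperbolic. Solving the recurrence one step forward and $d-1$ steps backward shows that $\|L\|$ and $\|L^{-(d-1)}\|$ are at most $K+1$ in the maximum norm.

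Let $P$ be a return map of a $G$-market that is sufficiently $C^1$-close to $\Phi$, and let $\Lambda_P$ be the continuation of $\Lambda$. Near $\Lambda_P$, both $P$ and $P^{-(d-1)}$ have derivatives of norm less than $2K$. So there is $c>0$ such that any two points of $\Lambda_P$ within distance $c(2K)^{-l}$ have the same symbols at all times from $-(d-1)l$ to $l$. The uniform Bernoulli measure therefore gives mass at most $k^{-dl}$ to each set of that diameter. By the mass distribution principle,
\[
\dim_H\Lambda_P\ge d\,\frac{\log k}{\log(20k)}.
\]
The orbits through $\sigma(\Lambda_P)$ form a hyperbolic set of the flow. It has positive entropy and contains a diffeomorphic copy of $\Lambda_P\times[0,1]$. Its dimension is thus at least $1+\dim_H\Lambda_P$, which exceeds $n-\eta$ for large $k$.

(2) \citet{plykin} constructed a smooth diffeomorphism $\Pi$ of the plane with a hyperbolic strange attractor. Passing to its square, we may assume that it preserves orientation. For $d\ge3$ and small $\delta>0$, the map $(\Pi(q_1,q_2),\delta q_3,\dots,\delta q_d)$ is dissipative on a cube containing a neighborhood of its attractor. This attractor persists for the return maps given by Theorem~\ref{thm:main}, and its suspension is an attractor of the flow.
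\end{proof}

\section{Missing Proofs from Section \ref{sec:hub}}

\subsection{Proof of Lemma \ref{lem:market}}\label{app:market}

After a small change in $X$, we may assume that all $a_i>0$. For a large constant $K$, choose $\theta_i\in(\frac12,1)$ with
\[
K\deg_G(i)\,\theta_i(1-\theta_i)=a_i,
\]
and set $m_i^*=1/\theta_i$. Write $\xi_i=\eps_iz_i$.

We first allow each edge to carry a finite measure of deterministic items. We describe an item by the bids $c_i=m_i^*v_i$ at $m^*$, so that bidder $i$ values it at $\theta_ic_i$ and bids $c_i(1+\xi_i)$. In the coordinates \eqref{eq:zoom} the dynamics is $\dot z_i=\theta_iU_i/\eps_i$, which is additive over items. All limits below are as $\eps\to0$, on a neighborhood of $Z$.

\medskip\noindent\emph{Negative linear terms and constants.} A \emph{price item} for $i$ has $c_j=1$ and $c_i=c>1$, where $j\sim i$. For small $\eps$, bidder $i$ always wins it. A mass $l$ of such items contributes $l(\theta_ic-1-\xi_j)$ to $U_i$ and nothing to $U_j$. Taking $c=1/\theta_i$ and $l=\alpha\eps_i/(\theta_i\eps_j)$ adds $-\alpha z_j$ to $\dot z_i$, for any $\alpha\ge0$. Taking $l$ proportional to $\eps_i$, with $c$ on either side of $1/\theta_i$, adds any desired constant in the limit.

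\medskip\noindent\emph{Damping.} On an edge $ij$, take items $c_i=1+s$, $c_j=1-s$ with measure $2\,ds$ on $[-\delta,\delta]$. Bidder $i$ wins when $s>s_0=(\xi_j-\xi_i)/(2+\xi_i+\xi_j)$. Her utility is
\[
2\int_{s_0}^{\delta}\big[\theta_i(1+s)-(1-s)(1+\xi_j)\big]ds
=-k_i-(1-\theta_i)\xi_i+l_i\xi_j+O(|\xi|^2),
\]
where $k_i=2\delta(1-\theta_i)-\delta^2(1+\theta_i)$ and $l_i=1-\theta_i-2\delta+\delta^2$. Fix $\delta$ so that these numbers are positive for all bidders. Price items of mass $l_i$ with $c=(1+k_i/l_i)/\theta_i$ cancel the terms $-k_i+l_i\xi_j$. Do the same for $j$.

The remainder is a fixed smooth function of $\xi$ whose value and gradient vanish at zero. Its contribution to $\dot z$ is $O(\eps_1^2/\eps_n)=O(\eps^2)$ in $C^r$. Placing this gadget with weight $K$ on every edge of $G$ therefore contributes $-a_iz_i$ to $\dot z_i$ in the limit.

\medskip\noindent\emph{Nonlinear terms.} Let $j\sim i$ with $j<i$, and let $g\ge0$ be smooth with compact support. Take items $c_j=1$, $c_i=1+\eps_js$ with measure $\eps_ig(s)\,ds$. Bidder $i$ wins when
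\[
s>s_1=\frac{z_j-(\eps_i/\eps_j)z_i}{1+\xi_i},
\]
and $s_1\to z_j$. The contributions to $\dot z_i$ and $\dot z_j$ are, respectively,
\begin{align*}
\theta_i\int_{s_1}^\infty\big[\theta_i(1+\eps_js)-1-\xi_j\big]g(s)\,ds
&\ \longrightarrow\ -\theta_i(1-\theta_i)\int_{z_j}^\infty g(s)\,ds,\\
\frac{\eps_i}{\eps_j}\,\theta_j\int_{-\infty}^{s_1}\big[\theta_j-(1+\eps_js)(1+\xi_i)\big]g(s)\,ds
&\ \longrightarrow\ 0 .
\end{align*}
Choose $\alpha\ge0$ with $f_{ij}'+\alpha>0$ on the relevant compact interval, and let $\theta_i(1-\theta_i)g=f_{ij}'+\alpha$ there. The first limit is then $f_{ij}(z_j)+\alpha z_j$ plus a constant, and price items remove the last two terms.

\medskip\noindent\emph{One item per edge.} Together the gadgets approximate $X$. Fix a small $\eps$. Each edge $ij$ now carries a nonzero finite measure $\nu$ of value pairs, with compact support in $(0,\infty)^2$. Utilities are homogeneous of degree one in the values. So, with $V=\int v_j\,d\nu$, we may replace $\nu$ by a single item with values $(Vv_i/v_j,\,V)$, where $(v_i,v_j)$ is drawn from the probability measure $v_j\,d\nu/V$. The second value is constant, so the two values are independent.

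Finally, multiply them by independent random factors $\zeta_i,\zeta_j$ with smooth densities supported near $1$. Let $W_i$ and $P_i$ be the expected value won and the expected payment on this item before the change. By the formulas above, they are smooth near the box of multipliers corresponding to $Z$. The new utility is
\[
\mathbb E\big[\zeta_iW_i(\zeta_im_i,\zeta_jm_j)-P_i(\zeta_im_i,\zeta_jm_j)\big],
\]
which converges to $W_i-P_i$ in $C^r$ as the supports shrink, and likewise for $j$. Drawing the items independently gives a $G$-market. \qed

\subsection{Proof of Lemma \ref{lem:tree}}\label{app:tree}

(i) The children of the hub are pairwise nonadjacent in $T$. Hence the unit vector of $j\in N$ has $p=-1$ and $p\circ M=-3nj$. The claim follows because $|N|\ge2$.

For the other parts, call the components of $T-\{1\}$ \emph{branches}. Each contains exactly one vertex of $N$. The Gershgorin discs of $A$ are pairwise disjoint, so
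\begin{equation}\label{eq:spectra}
\text{principal submatrices of $A$ on disjoint index sets have no common eigenvalue.}
\end{equation}
In particular, an eigenvector of $A$ is supported on a single branch.

We claim that it has no zero on that branch. Otherwise it vanishes at some vertex $j$ that has a neighbor with a nonzero entry. Row $j$ of the eigenvalue equation then forces a second such neighbor. Deleting $j$ puts these two neighbors in different components of the branch, and the restrictions to those components are eigenvectors with the same eigenvalue. This contradicts \eqref{eq:spectra}. Thus every eigenvector of $A$ is nonzero at exactly one vertex of $N$.

(iii) By the Cayley--Hamilton theorem, the common kernel of $y_1,\dots,y_{d-1}$ is $C$-invariant. It lies in $\ker\gamma$, where $A=C$. If it were nonzero, it would contain an eigenvector of the symmetric matrix $A$ with $p=0$, which we have just excluded.

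(ii) Suppose the claim fails. Then there is a nonzero complex-valued functional $\lambda$ on $Y$ that vanishes on $E\cap Y$ and satisfies $\lambda C=\mu\lambda$ for some $\mu$. Extend it by $\lambda(b_0)=0$ and view it as a row vector. It vanishes on $N$. The functional $\lambda(A-\mu)$ vanishes on $Y$, so it equals $c\,p$ for some scalar $c$.

If $c=0$, then $\lambda$ is an eigenvector of $A$ vanishing on $N$, which is impossible. If $c\ne0$, then $\lambda(A-\mu)$ is nonzero at each vertex of $N$, so $\lambda$ is nonzero somewhere on every branch. Its restriction to a branch with the vertex of $N$ removed is then an eigenvector of the corresponding principal submatrix, with eigenvalue $\mu$. There are at least two branches, so this contradicts \eqref{eq:spectra}. \qed

\section{Missing Proofs from Section \ref{sec:maps}}\label{app:control}

\subsection{Proof of Lemma \ref{lem:free}}

Write $e^{tX}$ for the time-$t$ map of a field $X$ on $\Omega$, on its natural domain. Concatenating controls composes passage maps, so cost is subadditive under composition. By a diagonal argument, it is also lower semicontinuous under limits. The zero control shows that $e^{tF}$ has cost at most $t$ for $t\ge0$.

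Let $\cW$ be the set of smooth fields $X$ such that $e^{tX}$ has cost zero for all $t\ge0$, and let $\cL=\cW\cap(-\cW)$. We use continuous dependence of flows on their fields, the product formula
\[
\big(e^{tX/k}\circ e^{tX'/k}\big)^k\to e^{t(X+X')},
\]
and the analogous commutator formula for $e^{t[X,X']}$. These standard limits hold with all derivatives, since the derivatives of a flow solve the prolonged differential equations. They show that $\cW$ is a closed convex cone and that $\cL$ is a closed Lie algebra.

Controls $f(x)=\ell^{-1}\chi(x/\ell)\,b$, with $\chi\ge0$ a bump function and $\ell\to0$, show that
\begin{equation}\label{eq:start}
\partial_0\in\cL,\qquad u\,b\in\cL\quad\text{for all }b\in E\cap Y.
\end{equation}
We enlarge this supply by three rules.

\medskip\noindent\textbf{Rule 1.} \emph{If $[\partial_0,X]=0$ and $uX\in\cL$, then $h(y_0)X\in\cL$ for every smooth $h$ on $I=(-\rho,\rho)\cup(\rho,\infty)$.}

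Bracketing repeatedly with $\partial_0$ gives $u^{(k)}X\in\cL$ for all $k$. Since $u=\pm(2(y_0+\rho))^{-1/2}$, the derivative $u^{(k)}$ is a nonzero constant times $u\,(y_0+\rho)^{-k}$. Polynomials in $1/(y_0+\rho)$ are dense in $C^\infty(I)$ by Weierstrass's theorem, and the rule follows. Because the two intervals are disjoint, $h$ can be chosen independently on $\Omega_+$ and $\Omega_-$. This is where the gap in speed is used.

\medskip\noindent\textbf{Rule 2.} \emph{Let $\varphi_k$ be flow maps of fields in $\cL$, each defined on all of $\Omega$. If $\delta_k\downarrow0$, $X_k\in\cL$ and $\delta_k\varphi_k^*F+X_k\to X$, then $X\in\cW$.}

The time-$t$ map of $\delta_k\varphi_k^*F$ is a restriction of $\varphi_k^{-1}\circ e^{\delta_ktF}\circ\varphi_k$, so its cost is at most $\delta_kt$. By the product formula, adding $X_k$ keeps this bound. Now let $k\to\infty$.

\medskip\noindent\textbf{Rule 3.} \emph{If $X\in\cL$ is complete and $(e^{sX})^*F=F+sF_1+s^2F_2$ with $F_2\in\cL$, then $F_1\in\cL$.}

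Apply Rule 2 to $s^{-1}(e^{\pm sX})^*F-sF_2$, which tends to $\pm F_1$ as $s\to\infty$.

\medskip\noindent\emph{Step 1: all directions in $Y$.} Let $Y'=\{b\in Y:ub\in\cL\}$. If $b\in Y'$, then $b\in\cL$ by Rule 1, and
\[
(e^{sb})^*F=F+s\big(\gamma(b)\partial_0+u\,Cb\big).
\]
Rule 3 and \eqref{eq:start} give $Cb\in Y'$. By \eqref{eq:start} and Lemma~\ref{lem:tree}(ii), $Y'=Y$. Hence, by Rule 1,
\begin{equation}\label{eq:shears}
h(y_0)\,\partial_j\in\cL\qquad\text{for all }j\ge1\text{ and }h\in C^\infty(I).
\end{equation}
From now on, fields given by formulas in the $y_j$ are defined on $\Omega_+$ and extended by zero on $\Omega_-$. The drift $F$ is unchanged.

\medskip\noindent\emph{Step 2: all traceless linear fields.} We show by induction on $k$ that $\cL$ contains every traceless linear field in the variables $y_0,\dots,y_k$. This is trivial for $k=0$. Assume it for some $k\le d-2$. Then
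\begin{equation}\label{eq:lower}
h(y_0)\,y_k\partial_j\in\cL\qquad\text{for all }j>k\text{ and all smooth }h.
\end{equation}
For $k=0$ this is \eqref{eq:shears}. For $k\ge1$ it follows from $[y_k\partial_0,h\partial_j]=h'y_k\partial_j$.

The field $X=y_k\partial_{k+1}$ is complete and lies in $\cL$. By \eqref{eq:drift}, $(e^{sX})^*F=F+sF_1+s^2F_2$ with
\[
F_1=u_k(y_k\partial_k-y_{k+1}\partial_{k+1})+u\lambda_{k+1}y_k\partial_{d-1}-\beta_k\partial_{k+1},
\qquad F_2=-u_k\,y_k\partial_{k+1}.
\]
By \eqref{eq:shears} and \eqref{eq:lower}, $F_2$ and the last two terms of $F_1$ lie in $\cL$. Rule 3, followed by Rule 1 if $k\ge1$, gives $y_k\partial_k-y_{k+1}\partial_{k+1}\in\cL$. Together with the induction hypothesis, this yields
\[
\Delta=3y_{k+1}\partial_{k+1}-2y_k\partial_k-y_0\partial_0\in\cL.
\]

Write $\Delta=\sum_j\alpha_jy_j\partial_j$. Then $\alpha_0<0$, so $e^{s\Delta}$ is defined on all of $\Omega$ for $s\ge0$. Also, $\alpha_{k+1}=3$ is the unique largest weight and $\alpha_k$ is the unique smallest. Pulling back by $e^{s\Delta}$ sends
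\[
h(y_0)y_i\partial_j\mapsto e^{s(\alpha_i-\alpha_j)}h(e^{s\alpha_0}y_0)\,y_i\partial_j,
\qquad
h(y_0)\partial_j\mapsto e^{-s\alpha_j}h(e^{s\alpha_0}y_0)\,\partial_j.
\]
One term of \eqref{eq:drift} therefore dominates, and as $s\to\infty$,
\[
e^{-s(\alpha_{k+1}-\alpha_k)}(e^{s\Delta})^*F\to u_k(0)\,y_{k+1}\partial_k.
\]
The limit is zero on $\Omega_-$, as required. Since $u_k(0)>0$, Rule 2 gives $y_{k+1}\partial_k\in\cW$.

It remains to reverse this field. For $K>0$, the field $X_K=y_{k+1}\partial_k-Ky_k\partial_{k+1}$ lies in $\cW$. Its flow has period $2\pi/\sqrt K$ on an invariant open set $O_K$. Here $O_K=\Omega$ if $k\ge1$, and $O_K=\{y_0^2+y_1^2/K<\rho^2\}\cup\Omega_-$ if $k=0$. On $O_K$, its negative-time maps equal positive-time maps, so they have cost zero. Apply the product formula within $O_K$ to
\[
-y_{k+1}\partial_k=-X_K-Ky_k\partial_{k+1}.
\]
The sets $O_K$ exhaust $\Omega$ as $K\to\infty$, so $-y_{k+1}\partial_k\in\cW$. Thus $\cL$ contains both $y_{k+1}\partial_k$ and $y_k\partial_{k+1}$. With the induction hypothesis, these generate all traceless linear fields in $y_0,\dots,y_{k+1}$.

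\medskip\noindent\emph{Step 3: all divergence-free fields.} For $j\ge1$ and $H\in C^\infty(\Omega_+)$, put $X^j_H=(\partial_jH)\partial_0-(\partial_0H)\partial_j$. By \eqref{eq:shears}, $X_H^j\in\cL$ when $H$ depends only on $y_0$. For all $j,k\ge1$, including $j=k$, direct computation gives
\[
[y_k\partial_0,X^j_H]=X^j_{y_k\partial_0H}.
\]
By Step 2 and induction on the degree in $y_1,\dots,y_{d-1}$, we get $X_H^j\in\cL$ for every polynomial $H$. By density, this holds for every smooth $H$.

Now let $X$ be divergence-free on $\Omega_+$. Integrating its components in $y_0$, choose $H_j$ so that $X-\sum_jX^j_{H_j}=g\,\partial_0$ for some function $g$. This field is divergence-free, so $g$ does not depend on $y_0$, and it equals $X^1_H$ for $H=\int_0^{y_1}g\,dy_1$. Hence $X\in\cL$. \qed

\subsection{Proof of Lemma \ref{lem:move}}

All embeddings in this proof preserve orientation. The set of $\Psi'$ with $\Psi\leadsto\Psi'$ is closed. The relation is also transitive: choose the second control first, and then make the first one sufficiently accurate.

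Let $\psi:(-\rho,\rho)\to\R$ be an increasing diffeomorphism. The map $(y_0,y_1)\mapsto(\psi(y_0),y_1/\psi'(y_0))$, with the other coordinates fixed, identifies $\Omega_+$ with $\R^d$ and preserves volume. Integrating in one coordinate of $\R^d$ shows that every smooth $J>0$ on $Q$ is the Jacobian of an embedding into $\Omega_+$, which can be chosen to depend continuously on $J$.

\medskip\noindent\emph{Step 1: equal Jacobians.} Suppose that $\Psi$ and $\Psi'$ have the same Jacobian $J$. We first join them by a smooth path $\Psi_t$ of embeddings with Jacobian $J$. The Knothe--Rosenblatt map, formed from the successive conditional distribution functions of $J$, is a diffeomorphism of $Q$ with Jacobian proportional to $J$. Precomposing with its inverse reduces the problem to constant $J$. Center $Q$ at the origin and identify $\Omega_+$ with $\R^d$. The maps
\[
q\mapsto\Psi(0)+t^{-1}\big(\Psi(tq)-\Psi(0)\big)
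\]
join $\Psi$ to an affine map at $t=0$ without changing the Jacobian, and likewise for $\Psi'$. The two affine maps can be joined because $SL_d(\R)$ is connected.

The velocity field $X_t$ of this path is divergence-free on $\Psi_t(Q)$. By the Poincar\'e lemma on $Q$, its contraction with the volume form has a primitive that is smooth in $t$ and in space. Extending this primitive extends $X_t$ to a smooth family of divergence-free fields on $\Omega_+$. The time-one map of this family takes $\Psi$ to $\Psi'$. It is the limit of the compositions of the maps $e^{X_{j/k}/k}$, $j=1,\dots,k$. By Lemma~\ref{lem:free}, $\Psi\leadsto\Psi'$.

The relation $\leadsto$ therefore depends only on Jacobians. Let $\cD$ be the set of smooth functions $g$ on $Q$ such that $J\leadsto Je^{-g}$ for every smooth $J>0$. It is closed under sums and limits. We must show that it contains every $g>0$.

\medskip\noindent\emph{Step 2: coordinate functions.} Suppose that $g$ is positive on $Q$ and is the last coordinate of a diffeomorphism $\Gamma$ of $\R^d$. We show that $g\in\cD$.

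On $\Omega_+$, the field $-\tau p\,\partial_0$ has the same divergence as $F$. By Lemma~\ref{lem:free} and the product formula, the field equal to $-\tau p\,\partial_0$ on $\Omega_+$ and to $F$ on $\Omega_-$ has a time-$\ell$ map of cost at most $\ell$. On $\Omega_-$ this map tends to the identity as $\ell\to0$. On $\Omega_+\cap\{p>\tau\ell\}$ it replaces $p$ by $p-\tau\ell$ and fixes $y_1,\dots,y_{d-1}$, so its Jacobian is $1-\tau\ell/p$.

It is thus enough to find, for each $J$ and each small $\ell$, an embedding $\Psi_\ell:Q\to\Omega_+$ with Jacobian $J$ and
\[
p\circ\Psi_\ell=\frac{\tau\ell}{1-e^{-g}}.
\]
We can then move to $\Psi_\ell$ by Step 1, apply the map above, move to the target by Step 1, and let $\ell\to0$.

To construct $\Psi_\ell$, extend $J$ to a positive smooth function on $\R^d$ and work in the coordinates $\Gamma$ on the half-space $\Gamma_d>0$. The displayed formula defines $y_0$ as a function of $\Gamma_d$ with nonzero derivative. Put $y_j=\Gamma_j$ for $2\le j\le d-1$. Requiring the Jacobian to be $J$ prescribes a nowhere vanishing value of $\partial y_1/\partial\Gamma_1$, and we define $y_1$ by integration. The resulting map is triangular and injective, and it sends $Q$ into $\Omega_+$ when $\ell$ is small.

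\medskip\noindent\emph{Step 3: all positive functions.} Let $\mathcal F$ be the family of functions
\[
\chi\big(q_1+H(q_d),q_2,\dots,q_{d-1}\big),\qquad \chi\ge0\text{ and }H\text{ smooth}.
\]
Here we use $d\ge2$. Add $\delta(q_d+c)$ to such a function, where $\delta>0$ and $q_d+c>0$ on $Q$. The sum, together with the $d-1$ arguments of $\chi$, forms a diffeomorphism of $\R^d$. By Step 2 and the limit $\delta\to0$, we get $\mathcal F\subset\cD$.

Let $\zeta\ge0$ be a smooth mollifier with compact support. The family $\mathcal F$ is invariant under translations and nonnegative scalings, so Riemann sums show that $g*\zeta\in\cD$ for all $g\in\mathcal F$. Convolution with $\zeta$ is continuous from $L^1_{\mathrm{loc}}$ to $C^\infty(Q)$. Hence $g*\zeta\in\cD$ for every $g$ in the $L^1_{\mathrm{loc}}$-closure of the finite sums from $\mathcal F$.

Take $\chi$ with compact support, and let $H\ge0$ vanish exactly on an interval $[s,s']$. As $k\to\infty$,
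\[
\chi\big(q_1+kH(q_d),q_2,\dots,q_{d-1}\big)\to\chi(q_1,\dots,q_{d-1})\,\mathbf 1_{[s,s']}(q_d)
\]
pointwise and boundedly. Sums of such products approximate every nonnegative continuous function of compact support in $L^1$, so the closure contains all these functions.

Finally, any smooth $g>0$ on $Q$ extends to a smooth nonnegative function of compact support. Then $g*\zeta\in\cD$, and shrinking the mollifier gives $g\in\cD$. Taking $g=\log(\det D\Psi/\det D\Psi')$ proves the lemma. \qed

\end{document}
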